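# Worst-Case Context Length for Masked Multi-rule Recurrence

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Liu, Hu and Lu showed that a two-layer Transformer can continue an order-$k$ linear recurrence over $\mathbb F_p$ with a latent rule after observing $2k$ values. We determine how far this worst-case guarantee extends to their masked tasks, in which at most $M$ consecutive values are hidden. For every rule pool, either the target is ambiguous at arbitrarily large lengths, or $\binom{2k+M}{M+1}+M$ tokens suffice. The exponent $M+1$ is optimal when the first $k$ values are visible. For each fixed $M\ge1$, each fixed prime $p$ and all large $k$, we construct two rules for which the required context is finite but at least $c_Mk^{M+1}$. This lower bound applies to every predictor. When $M=1$ and any position may be masked, we obtain exact values. The largest finite requirement is $k(k+1)/2+1$ for a single rule ($k\ge2$, $p$ odd), and $2k^2+k+1$ for a pool (each $k\ge2$, infinitely many $p$).

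## 1 Introduction

Linear recurrences offer a controlled setting for studying how sequence models identify a rule from context. Chen et al. (2026) consider trajectories generated by one unobserved rule from a pool of order-$k$ recurrences over $\mathbb F_p$. They construct a two-layer Transformer that is correct on every legal prefix of length at least $2k$, up to any prescribed maximum length. The construction rests on the classical fact that $2k$ values determine the continuation (Massey, 1969).

Their theorem concerns unmasked inputs. Their experiments also hide values, with the maximum hole length $M$ as the main measure of difficulty. They find latent rules much harder to learn under masking, and suggest that masks remove the observations that would distinguish the rules. This leads to our question:

> *How much context can a latent rule require when no hole is longer than $M$?*

Every block of $M+1$ tokens contains a visible value, so one might expect about $2k(M+1)$ tokens to suffice whenever any number does. We show that the hole length instead enters the exponent. Our results are as follows.

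- *A masked continuation bound.* For every pool, the required context is infinite or at most $\binom{2k+M}{M+1}+M$ (Theorem 3.1). At $M=0$ this is the bound $2k$.

- *Two rules attain the exponent.* Fix $M\ge1$ and $p$, and keep the first $k$ values visible. For all large $k$, an explicit pool of two rules requires a finite context of at least $c_Mk^{M+1}$ tokens (Theorem 4.1). With the rule supplied, $k$ tokens would suffice.

- *The bound is exact for isolated masks.* Let $M=1$ and $k\ge2$, and allow masks at all positions. For odd $p$, one rule can require exactly $k(k+1)/2+1$ tokens. For infinitely many $p$, two rules can require exactly $2k^2+k+1$. Both are the largest finite values possible (Theorem 5.1).

- *Two layers reach the threshold.* With the first $k$ values visible, each sufficient length admits a correct two-layer Transformer of polynomial size (Theorem 6.1).

Like the theorem of Chen et al., these are worst-case statements. Each lower bound exhibits two legal trajectories with the same masked prefix and different targets, so no choice of depth, width or training avoids it.

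Section 2 defines the problem, and Section 3 proves the upper bound. Sections 4 and 5 construct the examples. Section 6 gives the Transformer, and Section 7 concludes. Appendix A discusses related work. Appendix B treats packet losses in linear systems and random masks.

## 2 Masked Recurrence: Problem Setup

### 2.1 Task and quantifiers

**Rules and trajectories.** A rule $a\in\mathbb F_p^k$ generates, from arbitrary initial values $q_1,\dots,q_k$, the trajectory
$$q_t=\sum_{i=1}^k a_iq_{t-i},\qquad t>k.$$
Let $T$ be the forward shift and let $P_a(X)=X^k-\sum_i a_iX^{k-i}$. The trajectories of $a$ form the kernel of $P_a(T)$. As in Chen et al., a pool $\mathcal A$ is any nonempty subset of $\mathbb F_p^k$, so $a_k=0$ is allowed. A trajectory is *legal* if some rule in $\mathcal A$ generates it.

**Masks.** An *$M$-mask* is a set of positions containing no $M+1$ consecutive integers. Values at these positions are replaced by $\bot$. The mask is *anchored* if it leaves positions $1,\dots,k$ visible.

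**Thresholds.** A length $n$ is *sufficient* if, for every $M$-mask, any two legal trajectories that agree at the visible positions among $1,\dots,n$ also agree at position $n+1$. Define
$$N_M(\mathcal A)=\min\{n_0\ge k:\ \text{every }n\ge n_0\text{ is sufficient}\},$$
with $\min\emptyset=\infty$. Define $N_M^{\rm anc}(\mathcal A)$ in the same way, using only anchored masks.

The experiments of Chen et al. use only masks that leave the target determined. The threshold is the length from which this restriction is no longer needed. It can be infinite: for the rule $q_t=q_{t-2}$, a $1$-mask can hide every even position.

### 2.2 Reduction to runs of nonzero values

A *run* in a sequence $w$ is a block of $M+1$ consecutive nonzero terms. Let $\rho(w)$ be the last position of the first run, or $\infty$ if there is no run. A *difference* is a sequence $q-q'$ with $q$ and $q'$ legal. In the anchored setting, we also require a difference to vanish at positions $1,\dots,k$.

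**Lemma 2.1 (Runs determine the threshold).** *In either setting, a length $n\ge k$ is insufficient if and only if some difference $w$ has $\rho(w)>n$ and $w_{n+1}\ne0$. Consequently:*

1. *The threshold is at least $\rho(w)$ for every difference with $\rho(w)<\infty$.*
2. *If $R\ge k$ and every nonzero difference has $\rho(w)\le R$, then the threshold is at most $R$.*

*Proof.* Two trajectories agree at the visible positions up to $n$ exactly when the mask contains the support of their difference $w$ within $[1,n]$. Such an $M$-mask exists exactly when $\rho(w)>n$. It can be chosen anchored exactly when, in addition, $w_1=\dots=w_k=0$. This proves the equivalence, and (2) follows. Statement (1) is trivial if $\rho(w)\le k$. Otherwise the length $\rho(w)-1$ is insufficient. ∎

## 3 Continuation under Masking

**Theorem 3.1 (Masked continuation).** *Let $p$ be prime, $k\ge1$ and $M\ge0$. For every pool $\mathcal A\subseteq\mathbb F_p^k$, each of $N_M(\mathcal A)$ and $N_M^{\rm anc}(\mathcal A)$ is infinite or at most*
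$$\binom{2k+M}{M+1}+M.$$
*If $\mathcal A$ contains one rule, then $2k$ can be replaced by $k$.*

The proof uses the standard bound on the order of a product of shifts of a recurrence (Zierler and Mills, 1973; Key, 1976). We also record a consequence of equality, which is needed in Section 5.

**Lemma 3.2 (Position of the first run).** *Fix an order-$d$ rule over any field, and let $D=\binom{d+M}{M+1}$.*

1. *Every trajectory $w$ has $\rho(w)\le D+M$ or $\rho(w)=\infty$.*
2. *If one trajectory has $\rho(w)=D+M$, then every nonzero trajectory has $\rho\le D+M$.*

*Proof.* The state $s_t=(w_t,\dots,w_{t+d-1})$ satisfies $s_{t+1}=As_t$, where $A$ is the companion matrix. Each $w_{t+i}$ with $i\ge0$ is a linear function of $s_t$. Hence
$$v_t:=w_tw_{t+1}\cdots w_{t+M}=\Phi(s_t),$$
where $\Phi$ is a homogeneous polynomial of degree $M+1$ depending only on the rule.

The homogeneous polynomials of this degree in $d$ variables form a space of dimension $D$. Composition with $A$ is a linear operator on this space. By the Cayley–Hamilton theorem, every $\Phi\circ A^i$ is a linear combination of
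$$\Phi,\ \Phi\circ A,\ \dots,\ \Phi\circ A^{D-1}.\tag{1}$$
Thus $v_1=\dots=v_D=0$ implies $v=0$. A run, if one exists, therefore starts by position $D$. This proves statement 1.

If $\rho(w)=D+M$, then $v_1=\dots=v_{D-1}=0$ and $v_D\ne0$. Consider the matrix with entries $\Phi(A^is_t)=v_{t+i}$, for $0\le i<D$ and $1\le t\le D$. It vanishes above its antidiagonal and is nonzero on it, so it is invertible. The polynomials in (1) are therefore a basis.

At any nonzero state, the $(M+1)$-st power of some coordinate is nonzero. Hence some polynomial in (1) is nonzero there. The trajectory from that state has a run starting by position $D$. ∎

*Completion of Theorem 3.1.* Every difference is annihilated by $P_a(T)P_b(T)$ for some $a,b\in\mathcal A$. It thus satisfies a recurrence of order $d=2k$. For a single rule, take $d=k$.

Suppose that some $n\ge D+M$ is insufficient, and let $w$ be given by Lemma 2.1. Lemma 3.2 shows that $\rho(w)=\infty$. If $w$ had finite support, its minimal polynomial would divide $X^d$, so $w_t$ would vanish for $t>d$. This contradicts $w_{n+1}\neq0$, since $n\ge D\ge d$. Thus $w$ has infinite support, and Lemma 2.1 gives infinitely many insufficient lengths. ∎

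## 4 Two Latent Rules Attain the Exponent

**Theorem 4.1 (Lower bound for every hole length).** *Let $M\ge1$, let $\ell$ be the least prime greater than $M$, and let $p$ be any prime. For every $k\ge k_0(p,M)$, there is a pool $\mathcal A\subseteq\mathbb F_p^k$ of two rules such that*
$$\frac12\left(\frac{k}{(M+2)\,\ell!}\right)^{M+1}\le N_M^{\rm anc}(\mathcal A)\le\binom{2k+M}{M+1}+M.$$

Beyond the initial state, every difference in our pool will be a sum of $M+1$ periodic sequences with coprime periods. We first show that such a sum has a run whenever all its summands are nonconstant. We then construct one sum whose first run is late. Finally, we choose the rules so that a common initial state forces all summands of a nonzero difference to be nonconstant.

### 4.1 Choice of periods

Define
$$\Lambda=\ell!,\qquad B=\Lambda\ell M^2,\qquad (e_0,\dots,e_M)=(0,1,\dots,M-1,\ell).$$
The periods are $m_j=m+\Lambda e_j$ for $0\le j\le M$, so $m_0=m$ is the smallest. We require
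$$m\equiv1\pmod\Lambda,\qquad \gcd\Big(m_j,\ p\prod_{i=1}^M(p^i-1)\Big)=1\ \text{ for all }j,\qquad m\ge2(M+1)\Lambda B.\tag{2}$$

The first condition ensures that no prime at most $\ell$ divides any $m_j$. A prime greater than $\ell$ exceeds $M+1$, so some residue of $m$ modulo that prime makes every $m_j$ nonzero. By the Chinese remainder theorem, (2) holds for all large $m$ in an arithmetic progression depending only on $p$ and $M$.

The periods are pairwise coprime. Indeed, a common prime factor of $m_i$ and $m_j$ would divide $\Lambda(e_i-e_j)$, and would therefore be at most $\ell$. Throughout this section, periodic sequences are indexed by $\mathbb Z$.

### 4.2 Existence of a run

**Lemma 4.2 (Nonconstant summands force a run).** *If each $g_j:\mathbb Z\to\mathbb F_p$ is nonconstant and has period $m_j$, then $g_0+\dots+g_M$ has a run.*

*Proof.* Let $\delta_j(t)=g_j(t+1)-g_j(t)$. We claim that, for each $j$, the vectors
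$$(\delta_j(t),\dots,\delta_j(t+M)),\qquad t\in\mathbb Z,$$
span $\mathbb F_p^{M+1}$.

Otherwise a nonzero polynomial $Q$ of degree at most $M$ annihilates $\delta_j$. So does $\gcd(Q,X^{m_j}-1)$. Every nonzero root of $Q$ has order dividing $p^i-1$ for some $i\le M$, and $X^{m_j}-1$ is squarefree. By (2), the gcd divides $X-1$, so $\delta_j$ is constant. Summing over a period gives $m_j\delta_j=0$. Hence $\delta_j=0$, contrary to the assumption on $g_j$.

The permanent is a nonzero multilinear function of the rows of a matrix. By the claim, we can choose $t_0,\dots,t_M$ such that
$$\operatorname{per}\big(\delta_j(t_j+i)\big)_{0\le j,i\le M}\ne0.$$
Following the argument of Alon and Tarsi (1989), consider
$$\Psi(\varepsilon)=\prod_{i=0}^M\ \sum_{j=0}^M\big(g_j(t_j+i)+\varepsilon_j\delta_j(t_j+i)\big).$$
This polynomial has degree at most $M+1$. Its coefficient of $\varepsilon_0\cdots\varepsilon_M$ is the permanent above. The alternating sum of $\Psi$ over $\{0,1\}^{M+1}$ eliminates every monomial that omits a variable, so it equals this permanent up to sign.

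Thus $\Psi(\varepsilon)\neq0$ for some $\varepsilon\in\{0,1\}^{M+1}$. Choose $t$ with $t\equiv t_j+\varepsilon_j\pmod{m_j}$ for all $j$. The factors of $\Psi(\varepsilon)$ are the values of $\sum_jg_j$ at $t,\dots,t+M$. ∎

### 4.3 A sum whose first run is late

**Lemma 4.3 (Delayed run).** *There are nonconstant sequences $g_j$ of period $m_j$ whose sum $G$ has the following properties.*

1. *$G(s)=0$ for $B-m<s<Mm$.*
2. *If a run of $G$ starts at $s$, then $|s|\ge\frac12(m/\Lambda)^{M+1}$.*

*Proof.* **Construction.** Consider the $(M+1)\times(M+1)$ matrix whose row $j$ begins with $1,z^{e_j},\dots,z^{(M-1)e_j}$. Let $Q_j(z)\in\mathbb F_p[z]$ be the cofactor of the last entry of row $j$. Up to sign, it is the Vandermonde determinant of the monomials $z^{e_i}$ with $i\ne j$. It is therefore nonzero and has degree at most $\ell\binom M2$. A determinant with a repeated column vanishes, so
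$$\sum_{j=0}^MQ_j(z)z^{ne_j}=0\qquad(0\le n<M).\tag{3}$$

Define $g_j$ by the formal identity
$$\sum_{s\in\mathbb Z}g_j(s)x^s=Q_j(x^\Lambda)\sum_{n\in\mathbb Z}x^{nm_j}.$$
Every point in the support of $g_j$ has the form
$$nm_j+o,\qquad n\in\mathbb Z,\quad 0\le o\le B,\quad\Lambda\mid o.\tag{4}$$
Since $m_j>B$, the translated copies of $Q_j(x^\Lambda)$ do not overlap, and $g_j\ne0$. Distinct support points differ by at least $\min(\Lambda,m_j-B)>M$. In particular, $g_j$ is nonconstant.

**The block of zeros.** We have $x^{nm_j}=x^{nm}(x^\Lambda)^{ne_j}$. By (3), the terms with $0\le n<M$ cancel when summed over $j$. Terms with $n<0$ have exponent at most $B-m$, and terms with $n\ge M$ have exponent at least $Mm$. This proves statement 1.

**An integer relation.** Define
$$c_j=\frac{\Lambda}{\prod_{i\ne j}(e_i-e_j)}.$$
The denominator divides $e_j!\,(\ell-e_j)!$, so $c_j$ is an integer with $|c_j|\le\Lambda$. Partial fractions give
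$$\sum_j\frac{c_j}{y+e_j}=\frac{\Lambda}{\prod_j(y+e_j)}.$$
Comparing coefficients of $1/y$ at infinity, and then substituting $y=m/\Lambda$, we obtain
$$\sum_jc_j=0,\qquad \sum_j\frac{c_j}{m_j}=\frac{\Lambda^{M+1}}{\prod_jm_j}.\tag{5}$$
The prime $\ell$ divides $\Lambda$ exactly once. It divides the denominator of $c_j$ exactly when $j\in\{0,M\}$. Together with (5), this gives
$$c_j\equiv0\ \ (0<j<M),\qquad c_M\equiv-c_0\not\equiv0\pmod\ell.\tag{6}$$

**Location of a run.** Suppose that $G$ is nonzero at $s,\dots,s+M$. Each of these $M+1$ positions lies in the support of some $g_j$, and each support contains at most one of them. By (4), there is a permutation $\pi$ of $\{0,\dots,M\}$ such that
$$s+\pi(j)=n_jm_j+o_j,\qquad n_j\in\mathbb Z,\quad 0\le o_j\le B,\quad\Lambda\mid o_j.$$
Let $Z=\sum_jc_jn_j$. Modulo $\ell$ we have $m_j\equiv1$ and $o_j\equiv0$, so $n_j\equiv s+\pi(j)$. By (6),
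$$Z\equiv c_0\big(\pi(0)-\pi(M)\big)\not\equiv0\pmod\ell,$$
because $0<|\pi(0)-\pi(M)|\le M<\ell$. Hence $|Z|\ge1$.

On the other hand, (5) gives
$$Z=s\,\frac{\Lambda^{M+1}}{\prod_jm_j}+\sum_j\frac{c_j(\pi(j)-o_j)}{m_j}.$$
By (2), the last sum has absolute value at most $(M+1)\Lambda B/m\le\frac12$. The first term therefore has absolute value at least $\frac12$. Since every $m_j\ge m$, statement 2 follows. ∎

### 4.4 Construction of the pool

For a nonempty set $J\subseteq\{0,\dots,M\}$, let $F_J=\operatorname{lcm}_{j\in J}(X^{m_j}-1)$. The polynomials $X^{m_j}-1$ are squarefree, and any two share only the root $1$. Hence
$$\deg F_J=1+\sum_{j\in J}(m_j-1).$$
The two-sided sequences annihilated by $F_J(T)$ are exactly the sums of sequences with periods $m_j$, $j\in J$. Write
$$F=F_{\{0,\dots,M\}},\qquad H=F_{\{1,\dots,M\}},\qquad f=\deg F,\qquad h=\deg H=f-(m-1).$$

*Completion of Theorem 4.1.* Choose the largest $m$ in the progression of Section 4.1 for which $f\le k$. Then $m=k/(M+1)-O_{p,M}(1)$. For large $k$, condition (2) holds and $k/(M+2)\le m\le k/M$. Define $\mathcal A=\{a,b\}$ by
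$$P_a=X^{k-h}H,\qquad P_b=X^{k-f}F.$$

**The threshold is finite.** Two trajectories of the same rule with the same initial state coincide. A nonzero anchored difference $w$ therefore compares $a$ with $b$. Since $H$ divides $F$, the sequence $w$ agrees for $t>k-h$ with a two-sided sequence $u$ annihilated by $F(T)$. This sequence is nonzero and vanishes at the $h$ positions $k-h+1,\dots,k$.

Write $u=\sum_ju_j$, where $u_j$ has period $m_j$. If some $u_i$ were constant, we could absorb it into another summand. Then $u$ would be annihilated by $F_J(T)$ with $J=\{0,\dots,M\}\setminus\{i\}$. This polynomial has degree $f-(m_i-1)\le h$, so the $h$ consecutive zeros would force $u=0$.

Thus every $u_j$ is nonconstant. By Lemma 4.2 and periodicity, $u$ has a run after position $k$, so $\rho(w)<\infty$. There are finitely many differences, and Lemma 2.1 shows that the threshold is finite. Theorem 3.1 now gives the stated upper bound.

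**The threshold is large.** Let $G$ be given by Lemma 4.3, and set
$$q_t=G(t-k-1+Mm),\qquad t\ge1.$$
This is a trajectory of $b$. The block of zeros in Lemma 4.3 ends at $t=k$ and has length
$$(M+1)m-B-1\ge Mm+B\ge h.$$
Hence $q_{k-h+1}=\dots=q_k=0$.

Let $q'$ be the trajectory of $a$ with the same first $k$ values. Rule $a$ reads only the last $h$ values, so $q'_t=0$ for all $t>k$. The anchored difference $w=q-q'$ therefore equals $q$ after position $k$.

By Lemma 4.2 and periodicity, $w$ has a run. If it starts at $t$, then $t>k$, and $G$ has a run starting at $s=t-k-1+Mm$. Since $0<s<t$, Lemma 4.3 gives
$$\rho(w)>s\ge\frac12\Big(\frac m\Lambda\Big)^{M+1}\ge\frac12\Big(\frac{k}{(M+2)\,\ell!}\Big)^{M+1}.$$
Lemma 2.1 completes the proof. ∎

## 5 Exact Thresholds for Isolated Masks

We now take $M=1$, so a run is a pair of adjacent nonzero values.

**Theorem 5.1 (Equality in the continuation bound).** *Let $k\ge2$.*

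1. *If $p$ is odd or $k$ is odd, there is a rule $a\in\mathbb F_p^k$ with $N_1(\{a\})=\binom{k+1}2+1$.*
2. *For infinitely many primes $p$, there is a pool $\mathcal A\subseteq\mathbb F_p^k$ of two rules with*
$$N_1(\mathcal A)=2k^2+k+1,\qquad N_1^{\rm anc}(\mathcal A)\ge2k^2-2k+2.$$

By Theorem 3.1, the two values of $N_1$ are the largest finite values possible.

### 5.1 Extremal trajectories

**Lemma 5.2 (A trinomial and its quotient).** *Let $\nu=2r+1\ge3$, let $\alpha,\beta$ be nonzero elements of a field, and let $P=X^\nu-\alpha X^2-\beta$.*

1. *The rule with polynomial $P$ has a trajectory with $\rho=\binom{\nu+1}2+1$.*
2. *If $\alpha+\beta=1$, the rule with polynomial $P/(X-1)$ has a trajectory with $\rho=\binom{\nu}2+1$.*

*Proof.* Let $u$ be the two-sided sequence defined by
$$u_t=\alpha u_{t-\nu+2}+\beta u_{t-\nu},\qquad u_0=1,\qquad u_{-1}=\dots=u_{-\nu+1}=0.$$

**Support of $u$.** Running the recurrence backward gives $u_{-\nu}=\beta^{-1}$, and $u_t=-(\alpha/\beta)u_{t+2}$ for $-2\nu<t<-\nu$. The support of $u$ in $[-2\nu+1,-1]$ is therefore
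$$C_{-1}=\{-\nu,-\nu-2,\dots,-2\nu+1\}.$$
In the forward direction,
$$\sum_{t\ge0}u_tx^t=\sum_{j\ge0}(\alpha x^{\nu-2}+\beta x^\nu)^j.$$
The $j$-th summand is supported in $C_j=\{j\nu-2i:0\le i\le j\}$.

For $j\ge0$ we have $\min C_j-\max C_{j-1}=\nu-2j$. This gap is at least $3$ for $j<r$ and equals $1$ for $j=r$. Put $\tau=(r-1)\nu=\max C_{r-1}$. The minima of the sets $C_j$ increase strictly. It follows that $u$ has no run within $[-2\nu+1,\tau]$, and that
$$u_{j\nu}=\beta^j\quad(-1\le j\le r-1),\qquad u_{\tau+1}=\alpha^r.\tag{7}$$
The interval $[-2\nu+1,\tau]$ has $(r+1)\nu=\binom{\nu+1}2$ positions, and $(\tau,\tau+1)$ is a run. Starting $u$ at position $-2\nu+1$ proves statement 1.

**Removing the root $1$.** Suppose that $\alpha+\beta=1$, and set $w_t=u_t-u_{t-\nu}$. Since $X-1$ divides $X^\nu-1$, the polynomial $P/(X-1)$ annihilates $w$.

We have $C_j+\nu\subseteq C_{j+1}$ for $j\ge0$. The support of $w$ in $[-\nu+1,\tau]$ is therefore contained in
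$$\{-\nu+1,\dots,-2,0\}\cup C_1\cup\dots\cup C_{r-1},\tag{8}$$
where the first set is $C_{-1}+\nu$ and consists of even integers. The union (8) contains no two adjacent integers.

By (7), $w_\tau=\beta^{r-1}-\beta^{r-2}=-\alpha\beta^{r-2}\ne0$. Also $u_{\tau-\nu+1}=0$, since $u_{\tau-\nu}\neq0$ and $u$ has no run there. Hence $w_{\tau+1}=\alpha^r\ne0$. The interval $[-\nu+1,\tau]$ has $r\nu=\binom\nu2$ positions. Starting $w$ at position $-\nu+1$ proves statement 2. ∎

### 5.2 From one trajectory to the threshold

*Completion of Theorem 5.1.* For odd $k$, apply Lemma 5.2(1) with $\nu=k$ and $\alpha=\beta=1$. For even $k$ and odd $p$, apply Lemma 5.2(2) with $\nu=k+1$, $\alpha=2$ and $\beta=-1$. In both cases, one trajectory attains the bound of Lemma 3.2. By statement 2 of that lemma, every nonzero trajectory has $\rho\le\binom{k+1}2+1$. For a single rule, the differences are exactly the trajectories. Lemma 2.1 proves statement 1.

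For statement 2, consider the integer polynomial
$$E=\frac{X^{2k+1}-2X^2+1}{X-1}.$$
Its numerator reduces modulo $2$ to the squarefree polynomial $X^{2k+1}+1$, so $E$ is squarefree over $\mathbb Q$. By Chebotarev's theorem, $E$ splits into distinct linear factors modulo infinitely many odd primes $p$.

For such a prime, write $E=P_aP_b$ with coprime monic factors of degree $k$. The differences of the pool $\{a,b\}$ form exactly $\ker E(T)$. Lemmas 5.2(2), 3.2(2) and 2.1 give
$$N_1(\{a,b\})=\binom{2k+1}2+1=2k^2+k+1.$$

Finally, take the sequence $w$ from the proof of Lemma 5.2, with $\nu=2k+1$. By (8), it vanishes at positions $1,\dots,2k-2$. Started at position $k-1$, it is an anchored difference with $\rho=\tau-k+3=2k^2-2k+2$. ∎

**An example with $p=127$ and $k=2$.** Take the rules $(124,68)$ and $(2,52)$. Their polynomials $X^2+3X+59$ and $X^2-2X-52$ are coprime modulo $127$. Their product is $(X^5-21X^2+20)/(X-1)$. The same proof gives $N_1=11$, whereas four unmasked values suffice.

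## 6 Two Layers Reach the Threshold

We use the ReLU Transformer class of Chen et al. It has causal softmax attention, rotary position embeddings with first frequency $1$, residual connections and no normalization. We add the token $\bot$ to the vocabulary. The next theorem adapts their construction. Unlike their network, ours is built for one prefix length.

**Theorem 6.1 (Two-layer construction with anchored masks).** *Let $\mathcal A$ contain $K$ rules, and let $n>k$ satisfy $n\ge N^{\rm anc}_M(\mathcal A)$. There is a two-layer Transformer with $n-1$ heads, residual width $O(n+K)$ and feed-forward width $O(nKkp)$ that predicts $q_{n+1}$, with logit margin at least $\frac12$, on every legal length-$n$ prefix under every anchored $M$-mask.*

*Proof.* Let $U=k(p-1)^2$. We use two circuits from the expressivity appendix of Chen et al.

- A function $g$, computed by $O(kp)$ ReLU units, equals $\mathbf 1[p\nmid u]$ on the integers in $[1-p,U]$ and equals $1$ for $u\le-1$.
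- Suppose that integers $E_z\ge0$ and $y_z\in[0,U]$, for $z\le K$, are affine functions of the input. Suppose also that some $E_z$ is zero, and that all $z$ with $E_z=0$ give the same residue $y_z\bmod p$. Then $O(Kkp)$ ReLU units and a linear readout predict that residue with margin at least $1$.

Embed token $t$ as $(1,x_t,\mu_t,0,\dots)$. Here $(x_t,\mu_t)$ is $(q_t,0)$ for a visible value and $(0,1)$ for $\bot$. Using the constant coordinate, give head $i$ the scores $\gamma\cos(t-s-i)$, for $1\le i<n$. At $t=n$, the unique maximum is at $s=n-i$. In the limit $\gamma\to\infty$, the first attention layer therefore copies every pair $(x_t,\mu_t)$ to position $n$.

For each rule $z$ and each $t>k$, choose a linear form $y_{z,t}$ in $q_1,\dots,q_k$, with coefficients in $\{0,\dots,p-1\}$, that gives the $t$-th value under rule $z$ modulo $p$. The first feed-forward layer computes
$$E_z=\sum_{t=k+1}^n\Big[g\big(y_{z,t}-x_t-(U+1)\mu_t\big)-\mu_t\Big].$$
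A masked position contributes $0$. A visible position contributes $1$ if it contradicts rule $z$, and $0$ otherwise.

The generating rule has $E_z=0$. Since $n$ is sufficient, every rule with $E_z=0$ has $y_{z,n+1}\equiv q_{n+1}\pmod p$. Set the second attention output to zero and apply the second circuit with $y_z=y_{z,n+1}$.

The construction uses $2n+K+3$ residual coordinates, rounded up to a multiple of $2(n-1)$. The limiting margin is at least $1$. There are finitely many inputs, so by continuity some finite $\gamma$ gives margin at least $\frac12$ on all of them. ∎

## 7 Conclusion

The $2k$ continuation guarantee has no masked counterpart that is linear in $k$. For fixed $M\ge1$ and $p$, with a visible initial state, the largest finite context requirement is $\Theta(k^{M+1})$. Two latent rules already attain this order. For isolated masks at arbitrary positions, trinomial constructions meet the upper bound exactly in the cases of Theorem 5.1.

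One case remains open. The pool of Theorem 4.1 has infinite threshold if the initial state may also be masked, since its trajectories include a periodic sequence with isolated nonzero values. We do not know whether the largest finite unanchored threshold has order $k^{M+1}$ when $M\ge2$. Our results also concern only the information available to a predictor, and make no claim about training.

### AI use statement

This paper, including its proofs, was produced by an AI system. The proofs have not been formally verified.

## A Related Work

**Observability with missing data.** The closest earlier problem is the observability of a linear system with a bounded number of consecutive packet losses. Jungers et al. (2018) prove decidability for any loss constraint given by an automaton. Their Lemma 2 obtains a uniform observation horizon by compactness. Arora and Dilip (2020) compute worst-case estimation times by examining minimal loss patterns. Babaali and Egerstedt (2003) bound the horizon under arbitrary switching by a Ramsey-type argument. We are not aware of an earlier sharp bound for this horizon, or of a counterpart to Theorem 4.1.

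**Products and zeros of recurrences.** The dimension count in Lemma 3.2 is classical (Zierler and Mills, 1973; Key, 1976). Two lags of nearly equal length produce a quadratic transient in the extremal example for primitive matrices (Wielandt, 1950). Bavencoffe and Bézivin (1995) divide a trinomial by a linear factor to obtain recurrences with quadratically many zeros. Section 5 borrows both ideas. A large number of zeros is not enough for our purpose: they must meet every adjacent pair in a long interval, and every nonzero trajectory must eventually have a run.

**Sums of periodic sequences.** Coprime cycles are a standard source of long delays in unary automata (Chrobak, 1986). Deducing that a sum of periodic sequences vanishes from a long block of zeros follows Fine and Wilf (1965). The permanent argument is due to Alon and Tarsi (1989). Section 4 combines these tools with a Vandermonde cancellation that supplies the common initial state, and a congruence that excludes early runs.

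## B Packet Losses and Random Masks

**Corollary B.1 (Observation horizon).** *Let $x_{t+1}=Ax_t\in\mathbb R^d$ and $y_t=Cx_t$. Suppose that the delivered outputs determine $x_1$ under every loss pattern with at most $M$ consecutive losses. Then the outputs delivered during the first $\binom{d+M}{M+1}+M$ steps determine $x_1$. For $M=1$ and every $d\ge2$, this bound is attained.*

*Proof.* Every nonzero $x_1$ produces $M+1$ consecutive nonzero outputs. Otherwise, losing exactly the nonzero outputs would be an admissible pattern that confuses $x_1$ with $0$.

Choose a nonzero coordinate from each of these outputs. Their product defines a homogeneous polynomial $\Phi$ of degree $M+1$ with $\Phi(A^ix_1)\ne0$ for some $i$. By the Cayley–Hamilton argument of Lemma 3.2, this holds for some $i<\binom{d+M}{M+1}$. The outputs at times $i+1,\dots,i+M+1$ are then all nonzero, and at least one is delivered. Linearity proves the bound. Sharpness follows from Lemmas 5.2 and 3.2(2) over $\mathbb R$. ∎

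**Random masks are much easier.** Fix a legal trajectory from a pool of $K$ rules. Draw an anchored mask in which each position, conditional on the earlier mask, is visible with probability at least $\theta$. A competing rule can make the target at length $n$ ambiguous only if its anchored difference $w$ has $w_{n+1}\ne0$. Such a sequence has a nonzero term in every block of $2k$ consecutive positions in $[1,n]$, and all these terms must be masked. The probability of ambiguity is therefore at most
$$(K-1)(1-\theta)^{\lfloor n/2k\rfloor}.$$
The growth rate $k^{M+1}$ is thus the cost of a guarantee that covers every anchored mask.
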